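\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{\textbf{Selection and generic divergence of high-order\\ $p$-harmonic descent directions on a rectangle}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the limit $p\to\infty$ of the vector-valued $p$-Laplace problem that defines descent directions in shape optimization. The domain is a rectangle $(0,1)\times(0,L)$ with $L\ge2$ whose short sides carry a load. For smooth loads that satisfy a corner condition and a nondegeneracy condition, we prove convergence outside one transition layer and determine its position. The position is governed by the $L^2$-norms of the curvatures of the two limiting boundary traces. We deduce that for a residual set of vector loads in $L^q$, $1\le q<2$, the descent directions have no limit: the layer takes every possible position along some sequence of orders. The same holds for generic nonnegative normal loads if the two fixed sides are moved apart by a prescribed amount in $(0,1)$.
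\end{abstract}

\section{Introduction}

Gradient methods in shape optimization move a domain $\Omega$ along a vector field $v$ that is computed from the shape derivative. Suppose that this derivative is $v\mapsto-\int_\Gamma h\cdot v$ with a load $h$ on the free boundary $\Gamma$, and that $v=g$ is prescribed on $\partial\Omega\setminus\Gamma$. To keep the shapes Lipschitz, one would like to use a steepest descent direction in $W^{1,\infty}$ \cite{DHH}, that is, a solution of
\begin{equation}\label{eq:inf}
\max\Big\{\int_\Gamma h\cdot v\dd\Gamma:\ |\nabla v|\le1\text{ in }\Omega,\ v=g\text{ on }\partial\Omega\setminus\Gamma\Big\}.
\end{equation}
The $p$-harmonic approach \cite{Mu} uses instead the minimizer $v_p=v_p[h]$ of
\begin{equation}\label{eq:p}
J_p(v)=\frac1p\int_\Omega|\nabla v|^p-\int_\Gamma h\cdot v\dd\Gamma,\qquad v=g\text{ on }\partial\Omega\setminus\Gamma.
\end{equation}
Throughout, $|\cdot|$ is the Frobenius norm. Wyschka and Siebenborn \cite{WS} extend an interior-point method of Loisel \cite{Lo} to \eqref{eq:p} and compute solutions of high order. Since \eqref{eq:inf} can have many solutions, they single out the limit of $v_p$ as the desired one and ask for an algorithm that computes it. We show that this limit typically does not exist for loads in $L^q$ with $q<2$, already on a rectangle.

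For scalar functions, $p$-harmonic extensions converge by Jensen's theorem \cite{Je}. With a source or a load, subsequential limits are Kantorovich potentials \cite{GMPR,Bu}, and Ishii and Loreti \cite{IL} prove convergence of the whole family for several classes of sign-changing sources. For maps, the limit problems are known to have many solutions \cite{Ka,KS,SS}. Katzourakis and Moser \cite{KM} study minimizers of $\norm{\nabla v}_\infty$ by means of a current obtained from the $p$-harmonic approximation. Katzourakis and Pryer \cite{KP} give numerical evidence that this approximation selects a distinguished solution of the Dirichlet problem, and they observe phases of rank one separated by interfaces. These works do not provide a law for the position of such an interface. For a different regularization, entropic optimal transport, an example without a limit was recently given by Gwozdz \cite{Gw}.

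We identify the target $\R^2$ with $\Cx$, write $\cdot$ for its real scalar product, and consider
\[
\Omega=(0,1)\times(0,L),\qquad \Gamma=\Gamma_0\cup\Gamma_1=(0,1)\times\{0,L\},\qquad g(x,y)=\alpha x,\quad 0\le\alpha<1 .
\]
The usual descent problem is the case $\alpha=0$. For an open and dense set of loads $h=(h_0,h_1)$, each $h_k$ determines a unit-speed curve $\gamma_k$, the shape of an inextensible string under that load. A field with $|\nabla v|\le1$ needs a layer of a certain width $\ell<2$ to pass from $\gamma_0$ to $\gamma_1$. If $\ell<L$, problem \eqref{eq:inf} leaves the position of this layer free. For the smooth loads that we call admissible, Theorem~\ref{thm:select} shows that the $p$-Laplacian places it at
\begin{equation}\label{eq:law}
y_*<y<y_*+\ell,\qquad y_*=\frac{b_1}{b_0+b_1}\,(L-\ell),\qquad b_k=\norm{\gamma_k''}_{L^2(0,1)} .
\end{equation}
A change of the load that is small in $L^q$ with $q<2$ can increase $b_k$ by any amount. This leads to Theorem~\ref{thm:generic}: if $L\ge2$, then for a generic fixed load in $L^q$ every position of the layer occurs along some sequence $p\to\infty$.

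Section~\ref{sec:limit} introduces the curves $\gamma_k$ and the width $\ell$. In section~\ref{sec:high} we prove \eqref{eq:law}, and in section~\ref{sec:generic} we treat generic loads. Section~\ref{sec:concl} collects consequences and the cases that remain open.

\section{Descent in \texorpdfstring{$W^{1,\infty}$}{W1,inf} under boundary loads}\label{sec:limit}

We take $p\ge3$ and start with the standard compactness statement.

\begin{lemma}\label{lem:compact}
The fields $v_p[h]$ with $p\ge3$ and $h$ in a bounded subset of $L^1(\Gamma,\Cx)$ form a precompact subset of $C(\overline\Omega)$. For fixed $p$, the map $h\mapsto v_p[h]$ is continuous from $L^1$ to $C(\overline\Omega)$. For fixed $h$, every limit point as $p\to\infty$ solves \eqref{eq:inf}.
\end{lemma}

\begin{proof}
From $J_p(v_p)\le J_p(g)$ and the compact embedding $W^{1,3}\subset C(\overline\Omega)$ we get $\norm{\nabla v_p}_p^p\le Cp(1+\norm{\nabla v_p}_p)$. This yields precompactness and $|\nabla v|\le1$ for limit points. Continuity follows from compactness and uniqueness of the minimizer. Finally, $-\int_\Gamma h\cdot v_p\le J_p(v_p)\le L/p-\int_\Gamma h\cdot v$ for every competitor $v$ in \eqref{eq:inf}.
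\end{proof}

Consider a load $h\in L^1((0,1),\Cx)$ on one side. We call it \emph{regular} if there is a function $H$ without zeros on $[0,1]$ such that
\begin{equation}\label{eq:tension}
H'=-h,\qquad \int_0^1\frac{H}{|H|}\dd x=\alpha .
\end{equation}
We call $H$ the \emph{tension}. The second condition says that $c=0$ is a critical point of the convex function $c\mapsto\int_0^1|H+c|\dd x-\alpha\cdot c$. Its Hessian there is
\[
G=\int_0^1|H|^{-3}\,(iH)\otimes(iH)\dd x .
\]
Since $\alpha<1$, the continuous function $H/|H|$ is not constant, so $G$ is positive definite. Hence $H$ is unique. By the implicit function theorem, the regular loads are open in $L^1$, and $H\in C[0,1]$ depends continuously on $h$. We put
\[
\gamma(x)=\int_0^x\frac H{|H|},\qquad \kappa=(\arg H)'=-\frac{h\cdot iH}{|H|^2},\qquad b=\norm{\kappa}_{L^2(0,1)}\in(0,\infty].
\]
Thus $\gamma$ is a unit-speed curve from $0$ to $\alpha$ with curvature $\kappa$.

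A regular load is \emph{admissible} if its odd $2$-periodic extension is $C^\infty$ and
\begin{equation}\label{eq:adm}
H\cdot H''<0\quad\text{at every zero of $h$ in }[0,1].
\end{equation}
Its tension is then a smooth even function on $\T=\R/2\mathbb Z$. A pair $(h_0,h_1)$ is regular or admissible if both entries are.

Let $\gamma_0,\gamma_1$ be Lipschitz curves from $0$ to $\alpha$. A \emph{transition} between them of width $l$ and slope $\Lambda$ is a Lipschitz map $W$ on $[0,1]\times[0,l]$ with
\[
W(\cdot,0)=\gamma_0,\qquad W(\cdot,l)=\gamma_1,\qquad W=g\text{ for }x\in\{0,1\},\qquad |\nabla W|\le\Lambda .
\]
Transitions can be reversed, concatenated, and widened by pieces independent of $y$. Let $\ell(\gamma_0,\gamma_1)$ be the infimum of the widths of transitions of slope $1$.

\begin{lemma}\label{lem:trans}
Let $\gamma_0,\gamma_1$ be unit-speed curves from $0$ to $\alpha$.
\begin{enumerate}
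\item[(i)] We have $\norm{\gamma_0-\gamma_1}_\infty\le\ell(\gamma_0,\gamma_1)\le\frac{\arccos\alpha}{1-\alpha}\big(\norm{\gamma_0-g}_\infty+\norm{\gamma_1-g}_\infty\big)<2$.
\item[(ii)] For $\delta>0$ there is $\delta'=\delta'(\alpha,\delta)>0$ with the following property. Let $|\Lambda-1|\le\delta'$, and let $\tilde\gamma_k$ be curves from $0$ to $\alpha$ with $|\tilde\gamma_k'|\le\Lambda$ and $|\tilde\gamma_k'-\gamma_k'|\le\delta'$. Then there is a transition between $\tilde\gamma_0$ and $\tilde\gamma_1$ of slope $\Lambda$ and width $\ell(\gamma_0,\gamma_1)+\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma$ be a curve from $0$ to $\alpha$ with $|\gamma'|\le\Lambda$ and $|\gamma-g|\le M$, where $\Lambda>\alpha$. Put $\omega=(\Lambda-\alpha)/M$ and
\[
W=g+\lambda(y)(\gamma-g),\qquad \alpha+(\Lambda-\alpha)\lambda(y)=\Lambda\cos\omega y .
\]
As long as $\lambda\ge0$, we have $|W_x|\le\Lambda\cos\omega y$ and $|W_y|\le\Lambda\sin\omega y$. This contraction of $\gamma$ therefore has slope $\Lambda$.

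For $\Lambda=1$ it reaches $g$ at $y=M\arccos(\alpha)/(1-\alpha)$, which gives the middle inequality in (i). The first one is clear. Since $\gamma_k-g$ vanishes at both ends, $\norm{\gamma_k-g}_\infty\le\frac12\norm{\gamma_k'-\alpha}_2=\frac12\sqrt{1-\alpha^2}$. With $\alpha=\cos\nu$, the upper bound is thus at most $\nu\cot(\nu/2)<2$.

In (ii) we may assume $\delta'\le(1-\alpha)/2$ and take $M=2$. The contraction of $\tilde\gamma_k$ reaches a factor $\lambda<1$ within width $4\arccos(\lambda)/(1-\alpha)$. Fix $\lambda$ so that this is at most $\delta/3$. Take a transition between $\gamma_0$ and $\gamma_1$ of slope $1$ and width $\ell+\delta/3$, and add the interpolation of the differences $\tilde\gamma_k-\gamma_k$ that is affine in $y$. The result $\tilde W$ has slope $1+\delta'(1+6/\delta)$. Since $(1-\lambda)\alpha+\lambda<1$, the map $g+\lambda(\tilde W-g)$ has slope $1-\delta'$ for small $\delta'$. It joins the two contracted curves.
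\end{proof}

For a regular pair we write $\ell(h)=\ell(\gamma_0,\gamma_1)$. By (ii) with $\Lambda=1$, this is a continuous function of $h\in L^1$.

\section{High-order \texorpdfstring{$p$}{p}-harmonic descent for smooth loads}\label{sec:high}

The main step is to construct, for one admissible load $h$ on $\Gamma_0$, an exact solution that stays close to $\gamma(x)$ on all of $\Omega$ and whose energy density decays like $e^{-b\sqrt p\,y}$. The layer will lie where the densities coming from the two sides are equal. Constants in this section may depend on the loads, $\alpha$ and $L$, but not on $p$.

We pass to the stream function, as in \cite{AL}, and take its logarithm, as Moser \cite{Mo} does for scalar equations with exponent close to $1$. Put $\eps=(p-1)^{-1/2}$. Let $w\in C^2(\overline\Omega,\Cx)$ have nonvanishing gradient and solve $\operatorname{div}(|\nabla w|^{\eps^2-1}\nabla w)=0$. Then there is a field $V$ with
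\begin{equation}\label{eq:conj}
(V_x,V_y)=|\nabla w|^{\eps^2-1}(-w_y,w_x),\qquad\text{so that}\qquad |\nabla V|^{p-2}(V_x,V_y)=(-w_y,w_x).
\end{equation}
In particular $\Delta_pV=0$. Write $w=e^{-\phi+i\theta}$ and $N=\eps^2(|\nabla\phi|^2+|\nabla\theta|^2)$. The equation for $w$ is equivalent to
\begin{align*}
\Delta\phi-(1-\eps^2)\frac{\nabla N\cdot\nabla\phi}{2N}-\eps^2|\nabla\phi|^2+|\nabla\theta|^2&=0,\\
\Delta\theta-(1-\eps^2)\frac{\nabla N\cdot\nabla\theta}{2N}-(1+\eps^2)\nabla\phi\cdot\nabla\theta&=0 .
\end{align*}
We substitute $y=\eps t$ and collect the scaled derivatives in the vector
\[
j(\phi,\theta)=(\phi_x,\phi_t,\phi_{xx},\phi_{xt},\phi_{tt},\theta_x,\theta_{xx},\sigma,\sigma_t,\tau),\qquad \sigma=\eps^{-2}\theta_t,\quad\tau=\eps^{-1}\theta_{xt}.
\]
Then $N=\phi_t^2+\eps^2S$ with $S=\phi_x^2+\theta_x^2+\eps^2\sigma^2$, and
\[
S_1:=\tfrac12S_x=\phi_x\phi_{xx}+\theta_x\theta_{xx}+\eps\sigma\tau,\qquad
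S_2:=\tfrac12S_t=\phi_x\phi_{xt}+\eps\theta_x\tau+\eps^2\sigma\sigma_t .
\]
The system becomes $E(\eps,j)=0$, where $E=(E_1,E_2)$ is given by
\begin{align*}
E_1&=\phi_{xx}+\frac{\phi_t^2+S}{N}\phi_{tt}-\frac{1-\eps^2}{N}\big[\phi_x\phi_t\phi_{xt}+\eps^2\phi_xS_1+\phi_tS_2\big]-\phi_t^2+\theta_x^2+\eps^2(\sigma^2-\phi_x^2),\\
E_2&=\theta_{xx}+\sigma_t-(1+\eps^2)(\phi_x\theta_x+\phi_t\sigma)-\frac{1-\eps^2}{N}\big[\theta_x(\phi_t\phi_{xt}+\eps^2S_1)+\sigma(\phi_t\phi_{tt}+\eps^2S_2)\big].
\end{align*}
The negative powers of $\eps$ have cancelled, so $E$ is smooth up to $\eps=0$ wherever $\phi_t>0$. We have
\begin{align}
E_1(0,j)&=\phi_{xx}-2\frac{\phi_x}{\phi_t}\phi_{xt}+\Big(1+\frac{\phi_x^2+\theta_x^2}{\phi_t^2}\Big)\phi_{tt}-\phi_t^2+\theta_x^2,\label{eq:E1}\\
E_2(0,j)&=\theta_{xx}-\Big(\phi_x+\frac{\phi_{xt}}{\phi_t}\Big)\theta_x+\sigma_t-\Big(\phi_t+\frac{\phi_{tt}}{\phi_t}\Big)\sigma.\label{eq:E2}
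\end{align}
Write $H=e^{-\phi_*+i\theta_*}$ with smooth even functions $\phi_*,\theta_*$ on $\T$, so that $\kappa=\theta_*'$. We first solve the limit system on $\Sigma=\T\times(0,\infty)$.

\begin{lemma}\label{lem:layer}
There is $\Phi\in C^\infty(\overline\Sigma)$, even in $x$, such that $\Phi(\cdot,0)=\phi_*$ and \eqref{eq:E1} vanishes for $\phi=\Phi$, $\theta_x=\kappa$. The function $\Phi-bt$ and all its derivatives are bounded, and $\inf\Phi_t>0$.
\end{lemma}

\begin{proof}
We construct the inverse function $t=T(x,s)$ of $s=\Phi(x,t)$ on $\{s>\phi_*(x)\}$. Differentiating $\Phi(x,T)=s$ shows that \eqref{eq:E1} equals $-\mathcal N(T)/T_s$, where
\[
\mathcal N(T)=T_{xx}+\partial_sA(x,T_s)-A(x,T_s),\qquad A(x,r)=\kappa(x)^2r-1/r .
\]
We use three comparison functions. Since $b^2$ is the mean of $\kappa^2$, there is a periodic $\phi_0$ with $\phi_0''=b^2-\kappa^2$. Then $T^\infty=(s-\phi_0)/b$ satisfies $\mathcal N(T^\infty)=0$. Put $M=\norm{\phi_*-\phi_0}_\infty/b$. For a function $f$ of $z=s-\phi_*(x)$ we have
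\[
\mathcal N(f)=f''\big(\phi_*'^2+\kappa^2+f'^{-2}\big)-f'(\phi_*''+\kappa^2)+1/f' .
\]
Hence $\mathcal N(r_-z)\ge0$ for some small $r_-\in(0,1/b)$. The expression $\phi_*'^2+\kappa^2=|h|^2/|H|^2$ vanishes only where $\phi_*''>0$, by \eqref{eq:adm}. So there is $K\ge1$ with $\phi_*''+K(\phi_*'^2+\kappa^2)\ge0$, and
\[
f_+(z)=r_+(1-e^{-Kz})/K
\]
satisfies $\mathcal N(f_+)\le0$ for every $r_+>0$. Choose $r_+>1/b$ so large that $f_+(1)\ge1/b+2M$ and $r_+e^{-K}\ge r_-$.

Now modify the term $-1/r$ in $A$ outside $[r_-,r_+]$, so that it becomes smooth on $\R$, has positive derivative, and is affine for large $|r|$. The three comparisons remain valid, the last one for $0<z<1$. The modified equation reads
\[
\partial_x(e^{-s}T_x)+\partial_s(e^{-s}A(x,T_s))=0 .
\]
It is the Euler--Lagrange equation of a uniformly convex functional of quadratic growth on the space $H^1$ with weight $e^{-s}$. Let $T$ be the minimizer with $T=0$ on $\{z=0\}$. By uniqueness it is even in $x$. As $A$ is increasing in $r$, testing with positive parts of differences gives the comparison principle in this space. We obtain successively
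\[
|T-T^\infty|\le M,\qquad T\ge r_-z,\qquad T\le f_+(z)\ \text{ for }0<z<1 .
\]

Locally bounded weak solutions of uniformly elliptic equations of this type are smooth, also up to a smooth boundary on which they vanish, with local estimates in terms of their oscillation \cite[Ch.~4]{LU}. The equation $\mathcal N(T)=0$ is invariant under translations in $s$, so all derivatives of $T$ are bounded. The barriers give $r_-\le T_s\le r_+$ on $\{z=0\}$. The function $u=T_s$ solves $\partial_x(e^{-s}u_x)+\partial_s(e^{-s}A_ru_s)=0$. Testing with $(u-r_+)_+$ and $(r_--u)_+$ shows that $r_-\le T_s\le r_+$ everywhere. Thus $T$ solves the unmodified equation, and its inverse $\Phi$ has the stated properties.
\end{proof}

Put $a=e^{-\Phi}/\Phi_t$ and $\beta=-a_t/a=\Phi_t+\Phi_{tt}/\Phi_t$. Then $a$ is comparable to $e^{-bt}$, and all its derivatives are $O(e^{-bt})$. For $\phi=\Phi$ and $\theta_x=\kappa$, the expression \eqref{eq:E2} equals $a^{-1}[(a\kappa)_x+(a\sigma)_t]$. It vanishes for
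\[
\sigma^0(x,t)=\frac1{a(x,t)}\int_t^\infty(a\kappa)_x(x,t')\dd t'.
\]
Hence the vector
\[
j_0=(\Phi_x,\Phi_t,\Phi_{xx},\Phi_{xt},\Phi_{tt},\kappa,\kappa',\sigma^0,\sigma^0_t,0)
\]
is bounded with all its derivatives and satisfies $E(0,j_0)=0$.

Write $D=(\partial_x,\partial_t)$. By \eqref{eq:E1} and \eqref{eq:E2}, the linearization has the form
\begin{equation}\label{eq:lin}
\partial_jE(0,j_0)\,j(\psi,\zeta)=\big(\mathcal L\psi+e_1\zeta_x,\ \mathcal P\zeta+\mathcal B\psi+e_2\zeta_x\big),\qquad
\mathcal P\zeta=\zeta_{xx}+\eps^{-2}(\zeta_{tt}-\beta\zeta_t).
\end{equation}
Here $\mathcal B\psi$ is a linear combination of $D\psi$ and $D^2\psi$. Its coefficients and $e_1,e_2$ are bounded with all derivatives. To identify $\mathcal L$, note that for $\theta_x=\kappa$ the quotient of \eqref{eq:E1} by $\phi_t$ is
\[
\partial_x\Big(\frac{\phi_x}{\phi_t}\Big)+\partial_t\Big(\log\phi_t-\frac{\phi_x^2+\kappa^2}{2\phi_t^2}\Big)-\phi_t+\frac{\kappa^2}{\phi_t}.
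\]
Linearizing at $\Phi$ gives
\[
\mathcal L\psi=a^{-1}D\cdot(e^{-\Phi}\mathsf A\,D\psi),\qquad
\mathsf A=\frac1{\Phi_t}\begin{pmatrix}1&-\Phi_x/\Phi_t\\-\Phi_x/\Phi_t&1+(\Phi_x^2+\kappa^2)/\Phi_t^2\end{pmatrix},
\]
where we used $\mathsf A\,D\Phi=(0,1+\kappa^2/\Phi_t^2)$. The matrix $\mathsf A$ is uniformly positive definite. We need right inverses on the long cylinder $\Sigma_\eps=\T\times(0,L/\eps)$ with bounds independent of $\eps$.

\begin{lemma}\label{lem:linear}
For small $\eps$ there are linear maps $F\mapsto\psi=\mathcal L^{-1}F$ and $F\mapsto\zeta=\mathcal P^{-1}F$ from $H^2(\Sigma_\eps)$ to $H^4(\Sigma_\eps)$ with $\mathcal L\psi=\mathcal P\zeta=F$ and $\psi=\zeta=0$ at $t=0$. They preserve evenness in $x$ and satisfy
\[
\norm{D\psi}_{H^3}+\norm{Y}_{H^2}\le C\norm F_{H^2},\qquad
Y=(\eps^{-1/2}\zeta_x,\ \zeta_{xx},\ \eps^{-1}\zeta_{xt},\ \eps^{-2}\zeta_t,\ \eps^{-2}\zeta_{tt}).
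\]
\end{lemma}

\begin{proof}
Norms without an index are $L^2$-norms. We use the local estimates and the Harnack inequality for linear uniformly elliptic equations \cite[Ch.~8]{GT}. We also use
\begin{equation}\label{eq:hardy}
\int_0^{t_1}e^{-bt}u^2\dd t\le\frac4{b^2}\int_0^{t_1}e^{-bt}u_t^2\dd t\qquad\text{if }u(0)=0,\ t_1\le\infty,
\end{equation}
which follows by integration by parts.

\emph{Decay of oscillations.} Suppose that $\mathcal Lu=0$ for $t\ge t_0$ and $\int_{t>t_0} e^{-\Phi}|Du|^2<\infty$. Testing with truncations shows that the supremum and infimum of $u$ over $\{t\ge t_1\}$ are attained on $\{t=t_1\}$, for every $t_1\ge t_0$. Apply the Harnack inequality to $u-\inf_{t\ge t_1}u$ on the circle $\{t=t_1+1\}$. It shows that the oscillation shrinks by a fixed factor from $t_1$ to $t_1+1$. Hence the oscillation and $Du$ decay exponentially. This applies to $u=\Phi_t$. As $\Phi-bt$ is bounded, we get $\Phi_t\to b$ and $\beta\to b$ uniformly as $t\to\infty$.

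\emph{The operator $\mathcal L$.} Extend $F$ in the variable $t$ to a function on $\Sigma$ with bounded support and comparable $H^2$-norm. By \eqref{eq:hardy} and the Lax--Milgram lemma, $\mathcal L\psi=F$ has a unique solution with $\psi(\cdot,0)=0$ and $\int e^{-\Phi}|D\psi|^2<\infty$. Let $Q_n=\T\times(n,n+1)$, and let $\psi_n$ be the solution for $F_n=F\mathbf 1_{Q_n}$. The energy estimate is
\[
\int_\Sigma e^{-bt}(\psi_n^2+|D\psi_n|^2)\le Ce^{-bn}\norm{F_n}^2 .
\]
By interior estimates it implies $|\psi_n|\le C\norm{F_n}$ on $\{t=n+2\}$. For some $\mu>0$ we obtain
\[
\norm{D\psi_n}_{L^2(Q_m)}\le Ce^{-\mu|m-n|}\norm{F_n},
\]
from the energy estimate if $m\le n+3$ and from the decay of oscillations otherwise. Young's inequality for sequences yields $\norm{D\psi}\le C\norm F$. Now apply local $H^4$-estimates to $\psi$ minus its local mean, or to $\psi$ itself near $t=0$, and sum over the $Q_m$. This gives the bound for $D\psi$.

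\emph{The operator $\mathcal P$.} We impose $\zeta=0$ at $t=0$ and $\zeta_t=0$ at $t=L/\eps$. By the Fredholm alternative and elliptic regularity, it suffices to prove the estimate for smooth solutions. Multiplication by $-a\zeta$ gives
\[
\int\big(a\zeta_x^2+a_x\zeta\zeta_x+\eps^{-2}a\zeta_t^2\big)=-\int aF\zeta .
\]
With $|a_x|\le Ca$ and \eqref{eq:hardy} we get $\norm{\sqrt a\,\zeta_t}\le C\eps^2\norm F$. Next we multiply by $-e^{-\eps t}\zeta_t$. The boundary terms are nonnegative, so
\[
\int e^{-\eps t}\Big(\frac\eps2\zeta_x^2+\eps^{-2}\big(\beta-\tfrac\eps2\big)\zeta_t^2\Big)\le\norm F\,\norm{\zeta_t}.
\]
Here $e^{-L}\le e^{-\eps t}\le1$, and $\beta-\eps/2\ge b/2-Ca$ because $\beta\to b$. The two estimates combine to
\[
\eps\norm{\zeta_x}^2+\eps^{-2}\norm{\zeta_t}^2\le C\eps^2\norm F^2 .
\]
The boundary conditions give $\int\zeta_{xx}\zeta_{tt}=\int\zeta_{xt}^2$. Squaring $\zeta_{xx}+\eps^{-2}\zeta_{tt}=F+\eps^{-2}\beta\zeta_t$ therefore yields $\norm Y\le C\norm F$.

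The functions $\zeta_x$ and $\zeta_{xx}$ satisfy the same boundary conditions, and the commutators with $\mathcal P$ involve only $Y_4$ and $\partial_xY_4$. This bounds $\partial_xY$ and then $\partial_x^2Y$. The remaining derivatives are bounded by means of
\[
\partial_tY_1=\eps^{1/2}Y_3,\quad \partial_tY_2=\eps\,\partial_xY_3,\quad \partial_tY_3=\eps\,\partial_xY_5,\quad \partial_tY_4=Y_5,\quad Y_5=F+\beta Y_4-Y_2 .\qedhere
\]
\end{proof}

The factor $\eps^{1/2}$ gained for $\zeta_x$ makes \eqref{eq:lin} triangular up to a small error. This allows us to solve the full system. We denote the outer normal by $\eta$.

\begin{lemma}\label{lem:exact}
Let $h$ be an admissible load on $\Gamma_0$. For all large $p$ there is $V_p\in C^2(\overline\Omega,\Cx)$ with
\[
\Delta_pV_p=0\text{ in }\Omega,\qquad V_p=g\text{ for }x\in\{0,1\},\qquad |\nabla V_p|^{p-2}\partial_\eta V_p=h\text{ on }\Gamma_0 .
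\]
As $p\to\infty$, we have $V_p\to\gamma(x)$ in $C^1(\overline\Omega)$ and, uniformly on $\overline\Omega$,
\begin{equation}\label{eq:decay}
|\nabla V_p(x,y)|^p=\exp\big(-\sqrt p\,(by+o(1))\big).
\end{equation}
\end{lemma}

\begin{proof}
For a parameter $c\in\Cx$ with $|c|\le\eps^{3/4}$, define an approximate solution by
\[
-\phi_c+i\theta_c=-\Phi+i\theta_*+i\eps^2\int_0^t\sigma^0\dd t'+\log(1+c/H).
\]
Its exponential equals $H+c$ at $t=0$. The difference $r_c=j(\phi_c,\theta_c)-j_0$ and its derivatives are $O(\eps^{3/4})$ on $\Sigma_\eps$. Since $|\Sigma_\eps|=2L/\eps$, we get $\norm{r_c}_{H^2}\le C\eps^{1/4}$.

For $F=(F_1,F_2)\in H^2(\Sigma_\eps)^2$, even in $x$, put
\[
\psi=\mathcal L^{-1}F_1,\qquad\zeta=\mathcal P^{-1}(F_2-\mathcal B\psi),\qquad \mathcal KF=j(\psi,\zeta).
\]
By Lemma~\ref{lem:linear} and \eqref{eq:lin}, the operator norms on $H^2$ satisfy $\norm{\mathcal K}\le C$ and $\norm{\partial_jE(0,j_0)\mathcal K-I}\le C\eps^{1/2}$. Consider the map
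\[
\mathcal T_c(F)=F-E(\eps,j_0+r_c+\mathcal KF).
\]
It preserves evenness, because each term of $E$ contains an even number of $x$-derivatives. The embeddings of $H^2(\Sigma_\eps)$ into $L^\infty$ and $W^{1,4}$ have constants independent of $\eps$. Hence $H^2$ is an algebra with a uniform constant, and the chain rule gives
\[
\norm{\Psi(\eps,j_0+z)-\Psi(0,j_0)}_{H^2}\le C\big(\eps^{1/2}+\norm z_{H^2}\big)
\]
for $\Psi\in\{E,\partial_jE\}$ and small $\norm z_{H^2}$. It follows that $\norm{\mathcal T_c(0)}_{H^2}\le C\eps^{1/4}$ and that $\mathcal T_c$ has Lipschitz constant at most $C\eps^{1/5}$ on the ball $\norm F_{H^2}\le\eps^{1/5}$. For small $\eps$ it has a fixed point in this ball, which depends continuously on $c$.

The corresponding functions $\phi=\phi_c+\psi$ and $\theta=\theta_c+\zeta$ are $C^2$ up to the boundary and solve $E(\eps,j)=0$, with $|j-j_0|\le C\eps^{1/5}$. In particular $\theta_t=O(\eps^2)$. Integration in $t$ gives, uniformly on $\Sigma_\eps$ and in $c$,
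\[
\phi=bt+o(1/\eps),\qquad e^{i\theta}=\frac{H+c}{|H+c|}+O(\eps).
\]
Let $w=e^{-\phi+i\theta}$, and define $V$ by \eqref{eq:conj} and $V(0,0)=0$. Then $|\nabla V|^{p-1}=|\nabla w|=e^{-\phi}\sqrt N/\eps$. This proves \eqref{eq:decay} and $|\nabla V|=1+O(\eps)$. Furthermore,
\[
V_x=|\nabla V|\,e^{i\theta}\,\frac{\phi_t-i\theta_t}{\sqrt N}=\frac{H+c}{|H+c|}+O(\eps),\qquad
V_y=\eps\,|\nabla V|\,e^{i\theta}\,\frac{-\phi_x+i\theta_x}{\sqrt N}=O(\eps).
\]
On $\Gamma_0$ we have $|\nabla V|^{p-2}\partial_\eta V=-w_x=-H'=h$. By evenness and periodicity, $V_y$ vanishes for $x\in\{0,1\}$. So $V=0$ on the left side, and on the right side $V$ equals a constant
\[
m(c)=\int_0^1V_x(x,0)\dd x=\alpha+Gc+O(\eps).
\]
The continuous map $c\mapsto c-G^{-1}(m(c)-\alpha)$ is $O(\eps)$ and thus sends the disc $|c|\le\eps^{3/4}$ into itself. Brouwer's theorem provides $c$ with $m(c)=\alpha$, and we take the corresponding $V$.
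\end{proof}

\begin{theorem}\label{thm:select}
Let $0\le\alpha<1$, and let $h=(h_0,h_1)$ be admissible with $\ell=\ell(h)<L$. The last condition is automatic if $L\ge2$. Put $y_*=b_1(L-\ell)/(b_0+b_1)$. Then, as $p\to\infty$,
\[
v_p\to\gamma_0(x)\ \text{ uniformly on }\{y\le y_*\},\qquad v_p\to\gamma_1(x)\ \text{ uniformly on }\{y\ge y_*+\ell\}.
\]
\end{theorem}

\begin{proof}
Let $V^0$ and $V^1$ be the fields of Lemma~\ref{lem:exact} for $h_0$ and $h_1$, the second one composed with $y\mapsto L-y$. For small $\delta>0$ put
\[
y_0=\frac{b_1}{b_0+b_1}(L-\ell-\delta),\qquad y_1=y_0+\ell+\delta,\qquad B=b_0y_0=b_1(L-y_1).
\]
By \eqref{eq:decay}, the number $\Lambda=\max_k\norm{\nabla V^k(\cdot,y_k)}_\infty$ satisfies $\Lambda^p=e^{-\sqrt p(B+o(1))}$. In particular $\Lambda\to1$. Define $W=V^0$ on $\Omega_0=\Omega\cap\{y<y_0\}$ and $W=V^1$ on $\Omega_1=\Omega\cap\{y>y_1\}$. For large $p$, Lemma~\ref{lem:trans}(ii) lets us fill the remaining strip by a transition of slope $\Lambda$.

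Convexity of $r\mapsto r^{p/2}$ gives, for matrices $P$ and $Q$,
\[
\tfrac1p|P|^p-\tfrac1p|Q|^p\ge|Q|^{p-2}Q:(P-Q)+\tfrac12|Q|^{p-2}|P-Q|^2 .
\]
We use this on $\Omega_k$ with $P=\nabla v_p$ and $Q=\nabla V^k$, and integrate the linear term by parts. Its contribution on $\Gamma_k$ cancels the load term in $J_p(v_p)-J_p(W)$. Its contribution on $\{y=y_k\}$ is $O(\Lambda^{p-1})$, because $v_p-V^k$ is bounded. The energy of $W$ in the strip is at most $L\Lambda^p$. Thus $J_p(v_p)\le J_p(W)$ implies
\[
\sum_{k=0}^1\int_{\Omega_k}|\nabla V^k|^{p-2}\,|\nabla(v_p-V^k)|^2\le e^{-\sqrt p(B+o(1))}.
\]
On $\{y<y_0-\delta\}$ the weight is at least $e^{-\sqrt p(B-b_0\delta+o(1))}$, so $\nabla(v_p-V^0)\to0$ in $L^2$ there. Since $v_p=V^0$ for $x=0$, every limit point of $v_p$ equals $\gamma_0$ on this set. Likewise it equals $\gamma_1$ on $\{y>y_1+\delta\}$. Letting $\delta\to0$ and using Lemma~\ref{lem:compact} completes the proof.
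\end{proof}

\begin{remark}
Limit points satisfy $|\nabla v|\le1$, so the layer cannot be narrower than $\ell$. Inside the layer, every limit point is a transition of minimal width. If that transition is unique, $v_p$ converges on all of $\overline\Omega$.
\end{remark}

\begin{remark}
Let $0<\alpha<1$, $L\ge2$, and take normal sine loads $h_k=\sin(n_k\pi x)\,\eta$ with integers $n_k\ge1$, similar to those in \cite{WS}. The tensions are positive multiples of $c\mp i\cos(n_k\pi x)$, where $c>0$ depends only on $\alpha$. These loads are admissible, and $b_k$ is proportional to $n_k$. The layer therefore starts at $y_*=n_1(L-\ell)/(n_0+n_1)$.
\end{remark}

\section{Limit points for generic loads}\label{sec:generic}

Fix $1\le q<2$. We consider two complete metric spaces of loads:
\begin{enumerate}
\item[(V)] $X=L^q(\Gamma,\R^2)$, with $0\le\alpha<1$;
\item[(N)] $X=\{\hat h\,\eta:\ \hat h\in L^q(\Gamma),\ \hat h\ge0\}$, with $0<\alpha<1$.
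\end{enumerate}
The loads in (N) have the Hadamard form of a shape derivative. In the next two lemmas, the two sides are treated separately.

\begin{lemma}\label{lem:dense}
The admissible loads are dense in $X$.
\end{lemma}

\begin{proof}
Suppose that every primitive of a load $h$ has finitely many zeros. Among the primitives of $-h$, we can then choose $H$ with \eqref{eq:tension}, by minimizing the differentiable coercive function $c\mapsto\int|H+c|-\alpha\cdot c$.

In case (N), approximate $\hat h$ by a smooth function that is positive on $(0,1)$, equals $x$ near $0$, and equals $1-x$ near $1$. Then $H=c_1+iH_2$ with a real constant $c_1$ and a strictly monotone function $H_2$. By \eqref{eq:tension}, $c_1>0$ and $H_2$ changes sign. So $H$ has no zeros, and $H_2H_2''<0$ at both ends. This is \eqref{eq:adm}.

In case (V), we first show that regular loads are dense. Let $h$ be a polynomial whose values do not lie in a real line, and choose $H$ as above. The image of $H$ has measure zero, so there are $c_n\to0$ such that $H+c_n$ has no zeros. For $z\in\Cx$ put $H_{n,z}=(H+c_n)\exp(i\,(z\cdot iH))$. By dominated convergence,
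\[
\int_0^1\frac{H_{n,z}}{|H_{n,z}|}=\alpha+\tilde Gz+O(|z|^2)+o(1)\quad(n\to\infty),\qquad \tilde G=\int_0^1\frac{(iH)\otimes(iH)}{|H|},
\]
uniformly for $|z|\le1$. The matrix $\tilde G$ is positive definite. Brouwer's theorem gives $z_n\to0$ for which the left side equals $\alpha$. The loads $-H_{n,z_n}'$ are regular and converge uniformly to $h$.

Now let $h$ be regular with tension $H$. Approximate it in $L^q$ by a smooth $\tilde h$ that equals $xH(0)$ near $0$ and $(x-1)H(1)$ near $1$. After a small perturbation away from the ends, the plane curve $\tilde h$ has no zeros in $(0,1)$. If the approximation is close enough, $\tilde h$ is regular and its tension satisfies $\tilde H\cdot\tilde H''=-\tilde H\cdot H<0$ at both ends.
\end{proof}

A single narrow spike is enough to change $b$.

\begin{lemma}\label{lem:spike}
Let $h$ be an admissible load on one side, and let $\tilde b\ge b$. There are admissible loads $h^n\to h$ in $L^q$ with $b(h^n)\to\tilde b$. If $h$ has the form in (N), so do the $h^n$.
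\end{lemma}

\begin{proof}
Choose $x_0\in(0,1)$ with $\kappa(x_0)\ne0$, and $\chi\in C_c^\infty(\R)$ with $\chi\ge0$ and $\kappa(x_0)^2\int\chi^2=\tilde b^2-b^2$. Let $\xi_n$ be the increasing diffeomorphism of $[0,1]$ whose derivative is proportional to $1+\sqrt n\,\chi(n(x-x_0))$. For large $n$ it is affine near the ends. Since $q<2$, we have $\xi_n'\to1$ in $L^q$, whereas
\[
(\xi_n')^2\dd x\rightharpoonup \mathrm dx+\Big(\int\chi^2\Big)\delta_{x_0}.
\]
The loads $h^n=(h\circ\xi_n)\xi_n'$ converge to $h$ in $L^q$. For large $n$ they are regular, with tensions $H\circ\xi_n+c_n$, where $c_n\to0$. At a zero of $h^n$, the product in \eqref{eq:adm} is $(\xi_n')^2\,[(H+c_n)\cdot H'']\circ\xi_n$, which is negative for large $n$. The curvature is $(\kappa_n\circ\xi_n)\xi_n'$, where $\kappa_n=(\arg(H+c_n))'\to\kappa$ uniformly. Hence $b(h^n)^2\to b^2+\kappa(x_0)^2\int\chi^2=\tilde b^2$.
\end{proof}

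\begin{theorem}\label{thm:generic}
Let $1\le q<2$, and let $X$ and $\alpha$ be as in (V) or (N). The set
\[
\mathcal O=\{h\in X:\ h\text{ is regular and }0<\ell(h)<L\}
\]
is open in $X$, and it is dense if $L\ge2$. For every $h$ in a dense $G_\delta$-subset of $\mathcal O$ and every $\bar y\in[0,L-\ell(h)]$, there are orders $p_n\to\infty$ such that $v_{p_n}[h]$ converges uniformly to a field $v$ with
\begin{equation}\label{eq:cluster}
v=\gamma_0(x)\ \text{ for }y\le\bar y,\qquad v=\gamma_1(x)\ \text{ for }y\ge\bar y+\ell(h).
\end{equation}
Different values of $\bar y$ give different fields. In particular, if $L\ge2$, the loads for which $v_p$ converges as $p\to\infty$ form a meagre subset of $X$.
\end{theorem}

\begin{proof}
Openness follows from section~\ref{sec:limit}. For density, by Lemmas~\ref{lem:dense} and \ref{lem:trans}(i), it suffices to perturb an admissible pair with $\gamma_0=\gamma_1$ so that $\gamma_0$ changes. Choose an interval such that $H_0/|H_0|$ is nonconstant on each side of it. Add to $h_0$ a small load $\chi\eta$, where $\chi\ge0$ is supported in this interval and $\chi\not\equiv0$. The tension changes by different constants on the two sides of the interval. If its direction were unchanged, each constant would be parallel to two independent vectors and hence zero. So $\gamma_0$ changes.

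For $v\in C(\overline\Omega)$, $h\in\mathcal O$ and $\vartheta\in[0,1]$, put $\bar y=\vartheta(L-\ell(h))$ and
\[
d(v,h,\vartheta)=\max_{y\le\bar y}|v-\gamma_0|+\max_{y\ge\bar y+\ell(h)}|v-\gamma_1| .
\]
This function is jointly continuous. For $m\in\mathbb N$, $m\ge3$, and rational $\vartheta\in(0,1)$, the set
\[
\mathcal O_{m,\vartheta}=\{h\in\mathcal O:\ d(v_p[h],h,\vartheta)<1/m\text{ for some }p>m\}
\]
is open by Lemma~\ref{lem:compact}.

We claim that it is dense in $\mathcal O$. Let $h\in\mathcal O$ be admissible. Choose $\tilde b_k\ge b_k$ with $\tilde b_1/(\tilde b_0+\tilde b_1)=\vartheta$. Lemma~\ref{lem:spike} gives admissible pairs $h^n\to h$ in $\mathcal O$ whose ratios $\vartheta_n=b^n_1/(b^n_0+b^n_1)$ tend to $\vartheta$. By Theorem~\ref{thm:select}, there are $p_n>n$ with $d(v_{p_n}[h^n],h^n,\vartheta_n)\to0$. The pairs $(v_{p_n}[h^n],h^n)$ lie in a compact subset of $C(\overline\Omega)\times\mathcal O$, by Lemma~\ref{lem:compact}. Uniform continuity then gives $d(v_{p_n}[h^n],h^n,\vartheta)\to0$. So $h^n\in\mathcal O_{m,\vartheta}$ for large $n$, and the claim follows from Lemma~\ref{lem:dense}.

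By Baire's theorem, the intersection of all the sets $\mathcal O_{m,\vartheta}$ is a dense $G_\delta$-subset of $\mathcal O$. Let $h$ belong to it. By precompactness, for each rational $\vartheta\in(0,1)$ some limit point $v$ of $v_p[h]$ satisfies $d(v,h,\vartheta)=0$. The set of limit points is compact, so this extends to all $\vartheta\in[0,1]$. This is \eqref{eq:cluster}.

Finally, suppose that one limit point $v$ satisfies \eqref{eq:cluster} for two values $\bar y<\bar y'$. If $\bar y+\ell\le\bar y'$, then $\gamma_0=\gamma_1$, which contradicts $\ell>0$. Otherwise $v$ is a transition of slope $1$ on $\bar y'\le y\le\bar y+\ell$. Its width is less than $\ell$, which is impossible.
\end{proof}

\begin{remark}
The theorem also applies on the unit square with $g=0$. For $h_0=-h_1=(\cos4\pi x,\sin4\pi x)$, the curves $\gamma_0=-\gamma_1$ run through circles of diameter $1/(2\pi)$, and Lemma~\ref{lem:trans}(i) gives $0<\ell\le1/2$. The descent directions therefore diverge for a generic load in an $L^q$-neighbourhood of this one.
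\end{remark}

\begin{remark}
The argument stops exactly at $q=2$. By the formula for $\kappa$, the numbers $b_k$, and with them $y_*$, depend continuously on a regular load in $L^2$. Among admissible loads in $\mathcal O$, the position of the layer is thus continuous in the $L^q$-norm for $q\ge2$. By Lemma~\ref{lem:spike}, it is nowhere continuous for $q<2$.
\end{remark}

\section{Conclusion}\label{sec:concl}

For admissible loads on two opposite sides of a sufficiently long rectangle, we determined where the vector-valued $p$-Laplacian places the transition between the two boundary traces. The position is decided by terms of order $p^{-1/2}$ in $|\nabla v_p|$, which are absent from the steepest descent problem. An algorithm for the limit, as sought in \cite{WS}, has to reproduce the law \eqref{eq:law} for these loads. For generic loads in $L^q$ with $q<2$ there is no limit to compute. Increasing the order then keeps moving the layer through its whole range, although every limit point solves \eqref{eq:inf}.

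Three questions remain open. We have not proved convergence inside the layer. We do not know whether \eqref{eq:law} holds for all regular loads in $L^2$. Finally, our result for normal loads needs $\alpha>0$. With $g=0$ the normal problem on the rectangle is scalar, so a version of our construction for that case would require another geometry.

\end{document}
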